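\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\area}{\mathcal H^{K-1}}
\newcommand{\crit}{\mathcal P}
\newcommand{\reg}{\mathcal P_{\mathrm{reg}}}
\newcommand{\xk}[1]{x^{(#1)}}

\title{Multi-Objective Descent without Bias towards Individual Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-objective descent methods are often restarted from random points to sample the Pareto Set, and they are known to favor the minimizers of single objectives. We identify a cause of this bias and remove it. If the steps of a method satisfy the usual angle and length conditions, then there is a strongly convex quadratic problem on which all runs from a given bounded set end in one individual minimizer. Normalizing the gradients does not prevent this, and with three or more objectives steepest descent stays biased under any locally bounded gradient scaling. We then replace the arithmetic mean that normalizes the steepest descent weights by a power mean with exponent $p$. For every $p<0$ and an explicit step-size, we prove that the distribution of the limit point is absolutely continuous on the non-degenerate part of the Pareto Set. This holds for any number of objectives and without convexity. The threshold $p=0$ is sharp. The step is Lipschitz continuous, and for $-1\le p<0$ the method retains the optimal $O(\varepsilon^{-2})$ complexity.
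\end{abstract}

\section{Introduction}

A problem with several competing objectives usually has a continuum of optimal compromises, the Pareto Set. This article is about the smooth multi-objective optimization problem
\begin{equation}
\min_{x\in\R^n} f(x)=\min_{x\in\R^n}\,[f_1(x),\dots,f_K(x)]\tr,\qquad n\ge K\ge2,
\tag{MOP}\label{mop}
\end{equation}
and about the question of \emph{which} compromises a descent method finds. Under standard non-degeneracy conditions the Pareto Set has dimension $K-1$. Its boundary consists of solutions to problems with fewer objectives, among them the individual minimizers \cite{smale,hillermeier,gebken,hamada}.

Descent methods improve all objectives in every iteration. The prototype is steepest descent \cite{fliege,desideri,attouch}, which reaches an $\varepsilon$-critical point in $O(\varepsilon^{-2})$ iterations \cite{fvv}. The same is true for directions that satisfy angle and length conditions relative to it \cite{lapucci}. One run yields one point, so the method is commonly restarted from random points. The convergence theory does not say how the resulting points are distributed, and in practice they tend to be poorly spread \cite{front}.

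Berkemeier and Peitz \cite{bp} observed that their trust-region filter method, like many gradient-based methods, is drawn towards individual minima. They put this first in their list of open problems and suggest that some gradient scaling might be a remedy. The effect is already visible in their two-parabolas example with the constraint removed. There, steepest descent with a small step-size converges to the projection of the starting point onto a line segment, so two half-planes of starting points are sent to the two end points.

Several related remedies have been proposed. Gradients can be normalized \cite{bisector}, or rescaled using curvature estimates \cite{chen} or function values \cite{decoupled}. In multi-task learning, the direction is chosen by Nash bargaining \cite{navon} or by more general fairness criteria \cite{ban}; see \cite{hu} for a unified convergence analysis. These guarantees concern criticality and not the distribution of the limit. Other approaches obtain spread by maintaining a list of points \cite{front} or by steering scalarization weights \cite{surf}. To the best of our knowledge, no single-point descent method has been proven to be free of the bias.

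We study the directions $-\sum_\ell w_\ell\nabla f_\ell(x)$ with weights that solve
\begin{equation}
\min_{w\ge0}\ \Bigl\|\sum_{\ell=1}^K w_\ell\nabla f_\ell(x)\Bigr\|
\quad\text{s.t.}\quad
\Bigl(\frac1K\sum_{\ell=1}^K w_\ell^{\,p}\Bigr)^{1/p}\ge1
\tag{W$_p$}\label{wp}
\end{equation}
for some $p\in(-\infty,1]$. The case $p=1$ is steepest descent. For $p=0$ the mean is geometric, and one obtains the direction of \cite{navon}. Up to length, the whole family is that of Ban and Ji \cite{ban}, with fairness parameter $\alpha=1/(1-p)$. Our contributions are a step-size for $p<0$ and the following results on the limit points.
\begin{itemize}
\item For $p<0$ the bias disappears (Theorem~\ref{thm:main}). A set of non-degenerate Pareto points with surface measure zero attracts almost no starting point. If all critical points are non-degenerate, the limit has a density on the Pareto Set, and a ball of radius $t$ around any Pareto point is reached with probability $O(t^{K-1})$, as under uniform sampling.
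\item For $-1\le p<0$, the order of the worst-case complexity is that of steepest descent (Theorem~\ref{thm:complexity}). Moreover, the step is Lipschitz continuous, which is false for steepest descent \cite{svaiter}.
\item The usual angle and length conditions force the bias (Theorem~\ref{thm:valley}). The same theorem covers all continuous scale-invariant directions and all $p\in[0,1]$. For $K\ge3$, no locally bounded scaling repairs steepest descent (Theorem~\ref{thm:scaling}).
\end{itemize}
We work without constraints, and the positive results use exact gradients.

The optimality conditions are recalled next. Section~\ref{sec:concepts} defines bias and introduces the step, and Section~\ref{sec:algorithm} contains the algorithm. The local analysis in Section~\ref{sec:local} leads to the main theorem in Section~\ref{sec:global}. The negative results follow in Section~\ref{sec:examples}, and Section~\ref{sec:outlook} concludes.

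\subsection{Optimality Conditions}

All vector norms are Euclidean, and powers of vectors are taken component-wise. We denote the standard simplex in $\R^K$ by $\Lambda$ and the Jacobian of $f$ by $F$, and we let $\Phi=\sum_\ell f_\ell$.

\begin{assumption}\label{ass:smooth}
The objectives are three times continuously differentiable and bounded below, and their gradients are Lipschitz continuous with constant $L$.
\end{assumption}

For a matrix $G\in\R^{K\times n}$ with rows $g_1,\dots,g_K$, let
\[
\omega(G)=\min_{\lambda\in\Lambda}\norm{G\tr\lambda},
\]
and write $\omega(x)=\omega(F(x))$. A matrix or a point is \emph{critical} if $\omega$ vanishes, and a minimizing $\lambda$ is then called a \emph{multiplier}. The set $\crit$ of critical points contains all locally Pareto-optimal points. For strongly convex objectives, it equals the Pareto Set. Our notion of non-degeneracy combines the usual rank condition with the strong second-order sufficient condition.

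\begin{definition}[Regular Points]\label{def:regular}
Let $x^*\in\crit$ with $\operatorname{rank}F(x^*)=K-1$, so that its multiplier $\lambda^*$ is unique. Let
\[
S=\{\ell:\lambda^*_\ell>0\},\qquad
N=\{d:\ip{\nabla f_\ell(x^*)}{d}=0\ \ \forall\ell\in S\},\qquad
A=\sum_{\ell}\lambda^*_\ell\nabla^2f_\ell(x^*).
\]
Then $x^*$ is \emph{regular} if $A$ is positive definite on $N$. A regular point is \emph{proper} if $|S|=K$, and a \emph{boundary point} otherwise. The set of regular points is $\reg$. The problem \eqref{mop} is \emph{regular} if $\reg=\crit$ and $\Phi$ has bounded sublevel sets.
\end{definition}

For strongly convex objectives, only the rank condition is a restriction. It holds after a generic linear perturbation if $n\ge2K-3$ \cite{hamada}. Regularity of a point is preserved under changes of variables and under transformations of the objectives with positive derivative, so non-convex Pareto Fronts are included.

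\section{Bias and Power Mean Weights}\label{sec:concepts}

\subsection{Biased Methods}

We write $\vol$ for the Lebesgue measure on $\R^n$ and $\area$ for the $(K-1)$-dimensional Hausdorff measure.

\begin{definition}[Bias]\label{def:bias}
A method is \emph{biased} on \eqref{mop} if there is a set $Z\subseteq\reg$ with $\area(Z)=0$ such that the starting points whose iterates converge to a point of $Z$ do not form a Lebesgue null set. Otherwise, it is \emph{unbiased}.
\end{definition}

A biased method thus spends a fixed share of its runs on a negligible part of the solution set, such as a single point. Being unbiased does not mean that the limit is uniformly distributed. This cannot be expected, because the limit of a descent method dominates the starting point.

\subsection{The Step for Negative Exponents}

Until the end of Section~\ref{sec:global}, we fix $p=-s<0$. Up to a constant factor in $w$, problem \eqref{wp} for a non-critical matrix $G$ is
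\begin{equation}
\min_{w>0}\ \norm{G\tr w}\quad\text{s.t.}\quad\sum_\ell w_\ell^{-s}\le1.
\label{eq:weights}
\end{equation}
From its solution we define
\begin{equation}
v=-G\tr w,\qquad W=\sum_\ell w_\ell,\qquad \mu=\frac wW\in\Lambda,\qquad
V=\frac{v}{W^{1+s}},\qquad d=\frac{V}{\norm V}.
\label{eq:defV}
\end{equation}
For critical $G$ we set $V=0$. All of these become functions of $x$ through $G=F(x)$.

\begin{lemma}\label{lem:weights}
Let $G$ be non-critical. Then \eqref{eq:weights} has a unique solution. It satisfies $w_\ell\ge1$, and it is the only positive vector with
\begin{equation}
\sum_\ell w_\ell^{-s}=1\qquad\text{and}\qquad GG\tr w=\norm{G\tr w}^2\,w^{-1-s}.
\label{eq:kkt}
\end{equation}
Furthermore, $0<\norm V\le\omega(G)$, and
\begin{equation}
W^s=\sum_\ell\mu_\ell^{-s},\qquad G\tr\mu=-W^sV,\qquad
-\ip{g_\ell}{V}=\norm V^2\mu_\ell^{-1-s}\quad\forall\ell.
\label{eq:identities}
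\end{equation}
\end{lemma}

\begin{proof}
The feasible set is closed, convex and contained in $\{w\ge1\}$. Since $\norm{G\tr w}\ge\omega(G)W$, a solution exists, and $v\ne0$. The constraint is active, as $w$ could be scaled down otherwise. Slater's condition holds, so optimality is equivalent to $GG\tr w=c\,w^{-1-s}$ for some $c\ge0$. The inner product with $w$ gives $c=\norm v^2$. The vector $v$ is unique as the shortest element of a convex set, and it determines $w$ through \eqref{eq:kkt}.

Substituting \eqref{eq:defV} gives \eqref{eq:identities}. In particular, $\norm V^2\le-\ip{g_\ell}V$ for all $\ell$. Hence $\norm V\le\norm{G\tr\lambda}$ for all $\lambda\in\Lambda$.
\end{proof}

We will see that $W$ is large near the boundary of the Pareto Set. The factor $W^{-s/2}$ in the next lemma then shows that the direction turns slowly there.

\begin{lemma}[Sensitivity]\label{lem:sens}
The quantities in \eqref{eq:defV} are smooth functions of the non-critical matrix $G$. Along a curve of such matrices with $\max_\ell\norm{\dot g_\ell}\le1$, it holds that
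\begin{equation}
\norm V\norm{\dot d}\le\sqrt2\,W^{-s/2},\qquad
\norm V\,\frac{|\dot W|}{W}\le2\sqrt2,\qquad
\norm{\dot V}\le\sqrt2\,(2+s).
\label{eq:sens}
\end{equation}
Under Assumption~\ref{ass:smooth}, $x\mapsto V(x)$ is Lipschitz continuous on all of $\R^n$ with constant $\sqrt2(2+s)L$.
\end{lemma}

The proof is given in the appendix.

\section{Discussion of the Algorithm}\label{sec:algorithm}

The algorithm has two parameters:
\begin{center}
\begin{tabular}{cl}
\toprule
Parameter & Description\\
\midrule
$s>0$ & exponent in \eqref{eq:weights}; $s=1$ gives the harmonic mean\\
$\gamma>0$ & constant step-size factor\\
\bottomrule
\end{tabular}
\end{center}

\begin{assumption}\label{ass:step}
The step-size factor satisfies $\gamma\le1/(6(2+s)L)$.
\end{assumption}

\subsection*{Algorithm}
\begin{enumerate}
\setcounter{enumi}{-1}
\item \textbf{Initialization:} Choose $\xk0\in\R^n$ and set $k\leftarrow0$.
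\item \textbf{Criticality Test:} If $\omega(\xk k)=0$, stop. All later iterates equal $\xk k$.
\item \textbf{Weights:} Solve the convex problem \eqref{eq:weights} for $G=F(\xk k)$.
\item \textbf{Update:} Set
\[
\xk{k+1}=\xk k-\gamma\,\frac{\sum_\ell w_\ell\nabla f_\ell(\xk k)}{\bigl(\sum_\ell w_\ell\bigr)^{1+s}},
\]
increase $k$ by one and return to step 1.
\end{enumerate}

Thus $\xk k=T^k(\xk0)$ with $T(x)=x+\gamma V(x)$. We write $\pi(x)=\lim_kT^k(x)$ whenever the limit exists. Any condition on $\pi(x)$ is understood to include its existence.

\begin{lemma}\label{lem:descent}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:step} hold.
\begin{enumerate}
\item $T$ is a homeomorphism of $\R^n$ with $\frac34\norm{x-x'}\le\norm{T(x)-T(x')}\le\frac54\norm{x-x'}$.
\item Every $x'$ on the segment from $x$ to $T(x)$ satisfies
\begin{equation}
f(x')\le f(x)\qquad\text{and}\qquad\tfrac34\norm{V(x)}\le\norm{V(x')}\le\tfrac54\norm{V(x)}.
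\label{eq:segment}
\end{equation}
In particular, non-critical points are mapped to non-critical points.
\item At a non-critical point $x$,
\begin{gather}
\tfrac12\gamma\norm V^2\mu_\ell^{-1-s}\le f_\ell(x)-f_\ell(T(x))\le\tfrac32\gamma\norm V^2\mu_\ell^{-1-s},
\label{eq:dec}\\
\Phi(x)-\Phi(T(x))\ge\tfrac12\gamma K^{-1/s}\,W^{1+s}\norm V^2.
\label{eq:decsum}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sens}, $\gamma V$ has Lipschitz constant at most $1/4$. This gives the first statement and the second half of \eqref{eq:segment}. For $0\le\tau\le\gamma$, Taylor's formula and \eqref{eq:identities} give
\[
\bigl|f_\ell(x)-f_\ell(x+\tau V)-\tau\norm V^2\mu_\ell^{-1-s}\bigr|\le\tfrac12L\tau^2\norm V^2\le\tfrac12\tau\norm V^2 .
\]
As $\mu_\ell\le1$, the first half of \eqref{eq:segment} and \eqref{eq:dec} follow. Finally, $\sum_\ell w_\ell^{-s}=1$ implies $\sum_\ell w_\ell^{-1-s}\ge K^{-1/s}$ by Jensen's inequality. Summing \eqref{eq:dec} now yields \eqref{eq:decsum}.
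\end{proof}

\begin{theorem}[Convergence to Criticality]\label{thm:complexity}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:step} hold. Then every accumulation point of the iterates is critical. If $s\le1$, the number of iterations with $\omega(\xk k)>\varepsilon$ is at most
\[
\frac{2K^s\,(\Phi(\xk0)-\inf\Phi)}{\gamma\,\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:dec}, $V(\xk k)\to0$, and $V$ is continuous with zero set $\crit$. The inequality between power means gives $W\ge K^{1+1/s}$. For $s\le1$, the right-hand side of \eqref{eq:decsum} therefore equals
\[
\tfrac12\gamma K^{-1/s}W^{1-s}\norm{F\tr\mu}^2\ge\tfrac12\gamma K^{-s}\omega^2 .
\]
Summation over $k$ gives the bound.
\end{proof}

The order $\varepsilon^{-2}$ cannot be improved uniformly in $n$, as is seen by taking all objectives equal \cite{carmon}.

\section{Convergence to Regular Points}\label{sec:local}

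In this section, Assumptions~\ref{ass:smooth} and~\ref{ass:step} hold and $x^*$ is a fixed regular point, with $\lambda^*$, $S$, $N$ and $A$ as in Definition~\ref{def:regular}. We estimate the volume of the nearby starting points whose limit is within distance $t$ of $x^*$.

\subsection{Comparison with Related Arguments}

Near a proper point, $T$ is smooth and has an attracting manifold of fixed points. Lemma~\ref{lem:proper} is an elementary instance of the stable foliation of such a manifold \cite{hps}. The practice of pulling null sets back along the iteration is taken from the work on saddle point avoidance \cite{lee}.

That work relies on an unstable direction, and so it does not apply to boundary points, which are stable. Instead, we show that a run near a boundary point has at most two phases. In the first, it approaches the boundary at a geometric rate, but volume is contracted in one direction only. In the second, its distance to the relevant face changes by no more than a constant factor. A run that ends within distance $t$ of $x^*$ must therefore reach a ball of volume $O(t^n)$ during the first phase, after a volume contraction of order $t$. This gives the bound $O(t^{n-1})$.

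\subsection{Local Coordinates}

The letters $c$ and $C$ denote positive constants that may depend on $f$, $x^*$, $s$ and $\gamma$, and $a\asymp b$ means $cb\le a\le Cb$. ``Near $x^*$'' refers to a ball that we shrink finitely many times. Shrinking does not affect the constants already obtained. Let $P_N$ be the orthogonal projection onto $N$.

\begin{lemma}\label{lem:chart}
Near $x^*$ there are $C^2$ coordinates $(u,z)\in\R^{|S|-1}\times N$, centered at $x^*$, and a function $q\asymp\norm z^2$ with the following properties. Let $r=\sqrt q$ and $M=\{z=0\}$.
\begin{enumerate}
\item The entries of $u$ are functions $f_\ell-f_\ell(x^*)$ with $\ell\in S$. At $x^*$, the derivative $\partial x/\partial z$ is the inclusion of $N$ in $\R^n$.
\item Near $x^*$, $M$ is the set of critical points that have a multiplier supported in $S$. This multiplier $\lambda(y)$ is a Lipschitz function of $y\in M$.
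\item If $x$ and $x'$ are near $x^*$ and $f(x')\le f(x)$, then
\begin{equation}
q(x)-q(x')\asymp\sum_{\ell\in S}\bigl(f_\ell(x)-f_\ell(x')\bigr)
\qquad\text{and}\qquad\norm{x-x'}\le C\,r(x).
\label{eq:confine}
\end{equation}
\item If $\xk0$ is close enough to $x^*$, then $\norm{\xk k-x^*}\le C\norm{\xk0-x^*}$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\ell_0\in S$. Up to a factor, $\lambda^*$ is the only linear relation among the gradients at $x^*$. Hence the gradients with indices in $S\setminus\{\ell_0\}$ are independent, and they span $N^\perp$. Consequently,
\[
u=\bigl(f_\ell-f_\ell(x^*)\bigr)_{\ell\in S\setminus\{\ell_0\}},\qquad\zeta=P_N(x-x^*)
\]
are $C^3$ coordinates. The function $\varphi=\sum_\ell\lambda_\ell^*f_\ell$ is stationary at $x^*$. Its Hessian with respect to $\zeta$ at the origin is therefore the restriction of $A$ to $N$, which is positive definite. By the implicit function theorem, $\varphi(u,\cdot)$ has a unique stationary point $\bar\zeta(u)$ near $0$. It is a non-degenerate minimizer and is of class $C^2$ in $u$. Put
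\[
\psi(u)=\varphi(u,\bar\zeta(u)),\qquad z=\zeta-\bar\zeta(u),\qquad q=\varphi-\psi(u).
\]
Then $q\asymp\norm z^2$, and the first statement holds.

We can write $q=Q((f_\ell)_{\ell\in S})$ with $Q$ of class $C^2$. Because $\nabla\psi(0)=0$, the partial derivatives of $Q$ at $(f_\ell(x^*))_{\ell\in S}$ are the numbers $\lambda_\ell^*>0$. They stay between positive constants nearby. On $M$ we have $\nabla q=0$, so normalizing $\nabla Q$ gives the multiplier $\lambda(y)$. Conversely, if the gradients with indices in $S$ are dependent, then $\partial_\zeta\varphi=0$ and thus $z=0$.

The mean value theorem for $Q$ gives the first part of \eqref{eq:confine}. It implies $q(x')\le q(x)$ and $\norm{u(x)-u(x')}\le Cq(x)$, which give the second part.

As long as $\xk k$ is near $x^*$, \eqref{eq:confine} applies to $\xk0$ and $\xk k$ and gives the last statement for this $k$. The next iterate is at most $5/4$ times as far from the fixed point $x^*$, so the claim follows by induction.
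\end{proof}

By the last statement, we may assume that a run which starts close enough to $x^*$ stays in the ball on which our estimates hold.

\subsection{Proper Points}

\begin{lemma}\label{lem:proper}
If $x^*$ is proper, it has an open neighborhood $U$ from which all runs converge R-linearly to points of $M\cap U$. For all Borel sets $Z\subseteq M\cap U$,
\[
\vol\{x\in U:\pi(x)\in Z\}\asymp\area(Z).
\]
\end{lemma}

\begin{proof}
We first show that $V$ is of class $C^2$ near $x^*$, including at critical points. For positive $\mu\in\Lambda$, let
\[
E(\mu,G)=GG\tr\mu-\norm{G\tr\mu}^2\,\frac{\mu^{-1-s}}{\sum_\ell\mu_\ell^{-s}}.
\]
Let $\Pi$ be the orthogonal projection onto $H=\{\xi\in\R^K:\sum_\ell\xi_\ell=0\}$. Since $\ip\mu E=0$, the equations $E=0$ and $\Pi E=0$ are equivalent. At $(\lambda^*,F(x^*))$, the derivative of $\Pi E$ with respect to $\mu$ is $\Pi F(x^*)F(x^*)\tr$ on $H$. It is positive definite by the rank condition. Hence $E=0$ has a smooth, locally unique solution $\mu(G)$.

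For non-critical $G$, this is the vector $\mu$ in \eqref{eq:defV}, by \eqref{eq:kkt}. For critical $G$ near $F(x^*)$, any multiplier is close to $\lambda^*$ and solves $E=0$, so it equals $\mu(G)$. In both cases $V=-G\tr\mu/\sum_\ell\mu_\ell^{-s}$, which is $C^2$ in $x$.

With $\beta=1/\sum_\ell(\lambda^*_\ell)^{-s}\in(0,1]$, we obtain $DV(x^*)=-\beta(A+F(x^*)\tr D\mu)$. By \eqref{eq:identities}, $FV=O(\norm V^2)$, so $DV(x^*)$ maps into $N$. Thus
\begin{equation}
DV(x^*)=-\beta P_NA.\label{eq:DV}
\end{equation}

In coordinates, write $T(u,z)=(u+h(u,z),z^+(u,z))$. The points of $M$ are fixed, and $h=O(\norm V^2)=O(\norm z^2)$ by \eqref{eq:dec}. As $T$ is $C^2$, it follows that
\[
Dh=O(\norm z),\qquad
DT(u,z)=\begin{bmatrix}I&0\\0&B(u)\end{bmatrix}+O(\norm z),\qquad
B(0)=I-\gamma\beta P_NA|_N .
\]
The matrix $B(0)$ is symmetric with eigenvalues in $(0,1)$. So there is $\vartheta<1$ such that the iterates $(u_k,z_k)$ satisfy $\norm{z_k}\le\vartheta^k\norm{z_0}$. This gives $\norm{DT^k}\le\prod_j(1+C\norm{z_j})\le C$. The terms of the series
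\[
u_\infty=u_0+\sum_{k\ge0}h\circ T^k
\]
and their derivatives are therefore $O(\vartheta^k\norm{z_0})$. Hence the runs converge R-linearly, and $u_\infty$ is $C^1$ with derivative $[I\ \ 0]$ at the origin.

It follows that $(u,z)\mapsto(u_\infty,z)$ is a local diffeomorphism that fixes $M$. In these new coordinates, $\pi$ is the projection onto the first factor. We take for $U$ a small product of balls and apply Fubini's theorem.
\end{proof}

\subsection{Boundary Points}

Now let $|S|<K$. For $x$ near $x^*$, let $y=y(x)$ be the point of $M$ with the same $u$-coordinate, so that $\norm{x-y}\asymp r(x)$. At non-critical points we have $r>0$, and we define
\[
\rho(x)=\frac{\norm{V(x)}}{r(x)},\qquad\nu=\frac{\min\{s/2,1\}}{1+s}\in(0,1).
\]
The ratio $\rho$ will distinguish the two phases.

\begin{lemma}\label{lem:size}
At non-critical points $x$ near $x^*$, we have $\rho\le C$ and
\begin{gather}
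W^{-1-s}\le C\,r\,(\rho+W^{-s}),\label{eq:key}\\
W^{-s/2}+W^s\norm V+\norm{\mu-\lambda(y)}\le C\,r^\nu,\label{eq:small}\\
q(x)-q(T(x))\asymp\norm V^2=\rho^2q(x).\label{eq:dq}
\end{gather}
\end{lemma}

\begin{proof}
Since $F(y)\tr\lambda(y)=0$, we have $\norm V\le\omega(x)\le\norm{F(x)\tr\lambda(y)}\le Cr$, that is, $\rho\le C$. The kernel of $F(x^*)\tr$ is spanned by $\lambda^*$. Hence, near $x^*$,
\begin{equation}
\norm\xi\le C\norm{F(x)\tr\xi}\qquad\text{whenever }\textstyle\sum_\ell\xi_\ell=0.
\label{eq:inj}
\end{equation}
With $\xi=\mu-\lambda(y)$ and \eqref{eq:identities}, this gives
\begin{equation}
\norm{\mu-\lambda(y)}\le C\,(W^s\norm V+r).\label{eq:mu}
\end{equation}
For $j\notin S$, we have $\lambda_j(y)=0$ and $\mu_j=w_j/W\ge1/W$. So the left-hand side of \eqref{eq:mu} is at least $1/W$, and division by $W^s$ proves \eqref{eq:key}.

In particular, $W^{-1-s}\le Cr$, and thus $W^{-s/2}+W^{-1}\le Cr^\nu$. The constant weights $K^{1/s}$ are feasible for \eqref{eq:weights}, so $\norm v\le C$ and $W^s\norm V=\norm v/W\le Cr^\nu$. Together with \eqref{eq:mu}, this proves \eqref{eq:small}. It follows that $\mu_\ell\ge c$ for $\ell\in S$. Now \eqref{eq:dq} is a consequence of \eqref{eq:dec} and \eqref{eq:confine}.
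\end{proof}

Next, we show that volume and step length shrink by almost the same factor unless $\rho$ is small.

\begin{lemma}\label{lem:jacobian}
There is $c_0>0$ such that, for every non-critical $x$ near $x^*$, there is a number $b(x)\ge2c_0$ with
\[
\frac{\norm{V(T(x))}}{\norm{V(x)}}=1-b(x)+O(r^\nu/\rho),\qquad
\det DT(x)=1-b(x)+O(r^\nu/\rho).
\]
\end{lemma}

\begin{proof}
Dots denote derivatives at $x$ in a unit direction. We differentiate $F\tr\mu=-W^sV$. By \eqref{eq:sens}, the derivative of the right-hand side is $O(W^s)$. Since $W\ge1$, \eqref{eq:inj} gives $\norm{\dot\mu}\le CW^s$. From \eqref{eq:small} and \eqref{eq:sens} we conclude that
\begin{equation}
\norm V\norm{\dot\mu}+\norm V\norm{\dot d}\le Cr^\nu.\label{eq:slow}
\end{equation}

Keep $\lambda=\lambda(y(x))$ fixed. By \eqref{eq:identities}, the identity
\[
\norm V\sum_{\ell\in S}\lambda_\ell\mu_\ell^{-1-s}=-\ip{F\tr\lambda}{d}
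\]
holds at all non-critical points. We differentiate it at $x$. By \eqref{eq:slow}, the term containing $\dot\mu$ is $O(r^\nu)$. Since $\norm{F\tr\lambda}\le Cr$, the term containing $\dot d$ is $O(r^\nu/\rho)$. Using \eqref{eq:small} and $\rho\le C$, we arrive at
\begin{equation}
\nabla\norm V=-\tilde A(y)\,d+O(r^\nu/\rho),\qquad
\tilde A(y)=\frac{\sum_{\ell\in S}\lambda_\ell(y)\nabla^2f_\ell(y)}{\sum_{\ell\in S}\lambda_\ell(y)^{-s}}.
\label{eq:grad}
\end{equation}

Set $b(x)=\gamma\ip d{\tilde A(y)d}$. For $\ell\in S$, we have $|\ip{\nabla f_\ell(x)}d|=\norm V\mu_\ell^{-1-s}\le Cr$. Hence the distance of $d$ from $N$ tends to zero as $x\to x^*$. Since $\tilde A(x^*)$ is a positive multiple of $A$, it follows that $b(x)\ge2c_0$ for some $c_0>0$.

By \eqref{eq:slow}, $DV=d\,(\nabla\norm V)\tr+O(r^\nu)$. The first term has rank one, and therefore
\[
\det(I+\gamma DV)=1+\gamma\ip d{\nabla\norm V}+O(r^\nu)=1-b(x)+O(r^\nu/\rho).
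\]

Finally, let $x'$ lie on the segment from $x$ to $T(x)$, which has length $\gamma\norm V\le Cr$. By \eqref{eq:segment} and \eqref{eq:confine}, $r(x')\le r(x)$ and $\rho(x')\ge\frac34\rho(x)$. By \eqref{eq:slow}, $d(x')=d(x)+O(r^\nu)$. Also, $\tilde A(y(x'))=\tilde A(y(x))+O(r)$. Integrating \eqref{eq:grad} along the segment gives the remaining formula.
\end{proof}

The following lemma shows that the second phase, in which $\rho$ is small, is never left and brings the run only slightly closer to $M$. We abbreviate $r_k=r(\xk k)$, and likewise for the other quantities.

\begin{lemma}\label{lem:trap}
There is $\eta>0$ such that the following statements hold along every run with a non-critical starting point close enough to $x^*$.
\begin{enumerate}
\item If $\rho_k\ge\eta/2$, then
\begin{equation}
\norm{V_{k+1}}\le(1-c_0)\norm{V_k}\qquad\text{and}\qquad
\det DT(\xk k)\ge e^{-Cr_k^\nu}\,\frac{\norm{V_{k+1}}}{\norm{V_k}}.
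\label{eq:free}
\end{equation}
\item If $\rho_k<\eta$, then $\rho_j<\eta$ and $r_j\ge r_k/2$ for all $j\ge k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We impose two upper bounds on $\eta$ below. Both involve only constants that do not depend on $\eta$. Once $\eta$ is fixed, we shrink the neighborhood. Then the first statement follows from Lemma~\ref{lem:jacobian} and \eqref{eq:segment}, and \eqref{eq:small} ensures that $W^{-s}\le\eta$.

Let $\rho_k<\eta$. By \eqref{eq:dq}, $r_{k+1}\ge(1-C_1\eta^2)r_k$ for some constant $C_1$. We require $C_1\eta^2\le\min\{c_0,1/4\}$. If $\rho_k\ge\eta/2$, then \eqref{eq:free} gives $\rho_{k+1}\le\rho_k$. If $\rho_k<\eta/2$, then \eqref{eq:segment} gives $\rho_{k+1}\le\frac54\cdot\frac43\rho_k<\eta$. By induction, $\rho_j<\eta$ for all $j\ge k$.

For these $j$, \eqref{eq:key} yields $W_j^{-1-s}\le C\eta r_j\le C\eta r_k$. From \eqref{eq:dq} and \eqref{eq:decsum}, we obtain
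\[
q_j-q_{j+1}\le C\norm{V_j}^2\le CW_j^{-1-s}(\Phi_j-\Phi_{j+1})\le C\eta\,r_k\,(\Phi_j-\Phi_{j+1}).
\]
We sum these inequalities and use the Lipschitz continuity of $\Phi$ near $x^*$, together with \eqref{eq:confine}:
\[
q_k-q_j\le C\eta\,r_k\,(\Phi_k-\Phi_j)\le C\eta\,r_k\norm{\xk k-\xk j}\le C_2\eta\,q_k .
\]
The second requirement is $C_2\eta\le3/4$. Then $q_j\ge q_k/4$.
\end{proof}

\begin{lemma}\label{lem:boundary}
If $x^*$ is a boundary point, it has an open neighborhood $U$ such that, for all $t\in(0,1]$,
\[
\vol\{x\in U:\norm{\pi(x)-x^*}\le t\}\le C\,t^{n-1}.
\]
\end{lemma}

\begin{proof}
From here on, $\eta$ is fixed and constants may depend on it. Let $\xk0$ belong to the set in question. Then $\lim_jr_j\le C_3t$ for some constant $C_3$. Let $k$ be the first index with $r_k\le3C_3t$, and let $X_k$ be the set of starting points with this value of $k$. By \eqref{eq:confine}, $\norm{\xk k-\pi(\xk0)}\le Cr_k$. Hence $T^k(X_k)$ lies in a ball $B_t$ of radius $Ct$ around $x^*$. In particular, $\vol X_0\le Ct^n$.

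Let $k\ge1$, so that $\xk0$ is non-critical. For $j<k$ we have $r_j>3C_3t$. The second part of Lemma~\ref{lem:trap} then forces $\rho_j\ge\eta$. By \eqref{eq:dq}, the numbers $r_0,\dots,r_k$ decay geometrically, so $\sum_{j<k}r_j^\nu\le C$. Moreover, $\norm{V_k}\ge\frac34\norm{V_{k-1}}\ge\frac34\eta r_{k-1}\ge ct$. Multiplying the bounds in \eqref{eq:free} gives
\[
\det DT^k(\xk0)\ge c\,\frac{\norm{V_k}}{\norm{V_0}}\ge\frac{c\,t}{\norm{V_0}}.
\]
The map $T^k$ is injective, and it is $C^1$ at non-critical points. A change of variables yields
\[
\sum_{k\ge1}\vol X_k\le\frac Ct\int_{B_t}\ \sum_{k\in I(x')}\norm{V(T^{-k}(x'))}\ \mathrm dx',
\qquad I(x')=\{k\ge1:T^{-k}(x')\in X_k\}.
\]
Let $k<k'$ be in $I(x')$. Then $T^{-k}(x')$ is iterate number $k'-k$ of a run that starts in $X_{k'}$. By \eqref{eq:free}, $\norm{V(T^{-k}(x'))}\le C(1-c_0)^{k'-k}$. So all partial sums of the integrand are bounded by one constant, and the right-hand side is at most $Ct^{n-1}$.
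\end{proof}

Since $n\ge K$, Lemmata~\ref{lem:proper} and~\ref{lem:boundary} combine to the result of this section.

\begin{theorem}[Local Volume Bound]\label{thm:local}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:step} hold. For every regular point $x^*$, there are a bounded open neighborhood $U$ and a constant $C$ such that
\[
\vol\{x\in U:\norm{\pi(x)-x^*}\le t\}\le C\,t^{K-1}\qquad\text{for all }t>0.
\]
At a boundary point, the exponent can be replaced by $n-1$.
\end{theorem}

\section{Distribution of the Limit Points}\label{sec:global}

It remains to pass from nearby starting points to arbitrary ones.

\begin{lemma}\label{lem:global}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:step} hold. The boundary points form an $\area$-null set. If \eqref{mop} is regular, then $\pi$ is defined and continuous on all of $\R^n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chart}, the boundary points with a given support $S$ are covered by countably many manifolds of dimension $|S|-1\le K-2$.

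If the problem is regular, every run is bounded, and by Theorem~\ref{thm:complexity} it has a regular accumulation point $x^*$. By the last statement of Lemma~\ref{lem:chart}, a run that comes close to $x^*$ stays close to it. Hence the run converges to $x^*$. Since each $T^k$ is continuous, the same statement shows that runs from nearby starting points have nearby limits.
\end{proof}

\begin{theorem}[Unbiased Descent]\label{thm:main}
Suppose the algorithm is applied to \eqref{mop} with any $s>0$, and that Assumptions~\ref{ass:smooth} and~\ref{ass:step} hold.
\begin{enumerate}
\item The algorithm is unbiased. In particular, the starting points that lead to a boundary point form a Lebesgue null set.
\item Let \eqref{mop} be regular, and let $\xk0$ be random with a Lebesgue density. Then the iterates almost surely converge R-linearly to a proper point, and the limit has a density with respect to $\area$ on $\crit$. If the density of $\xk0$ is positive almost everywhere, then so is the density of the limit.
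\item Let \eqref{mop} be regular, and let the density of $\xk0$ be bounded with bounded support. Then for every $x^*\in\crit$ there is a constant $C$ with
\[
\operatorname{Prob}\bigl(\norm{\pi(\xk0)-x^*}\le t\bigr)\le C\,t^{K-1}\qquad\text{for all }t>0.
\]
At boundary points, such as individual minimizers, the exponent can be replaced by $n-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $Z\subseteq\reg$ with $\area(Z)=0$. Let $U$ range over the open balls with rational center and radius, and let $j\in\mathbb N$. Denote by $Z_{U,j}$ the set of points in $Z\cap U$ for which the inequality in Theorem~\ref{thm:local} holds with this $U$ and with $C=j$. These countably many sets cover $Z$.

As $\area(Z_{U,j})=0$, we can cover $Z_{U,j}$ by balls with centers in $Z_{U,j}$ and radii $t_i$ such that $\sum_it_i^{K-1}$ is arbitrarily small. Hence $U\cap\pi^{-1}(Z_{U,j})$ is a null set. A run that converges to a point of $Z_{U,j}$ eventually enters $U$, so
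\[
\pi^{-1}(Z)\subseteq\bigcup_{U,j,k}T^{-k}\bigl(U\cap\pi^{-1}(Z_{U,j})\bigr).
\]
This is a null set because $T^{-1}$ is Lipschitz continuous. By Lemma~\ref{lem:global}, we may take for $Z$ the set of all boundary points.

2. By Lemma~\ref{lem:global} and the first part, the limit exists, it is almost surely proper, and its distribution is absolutely continuous with respect to $\area$. The proper points are covered by countably many of the sets $M\cap U$ from Lemma~\ref{lem:proper}. So $\area$ is $\sigma$-finite on $\crit$, and the density exists. The same lemma gives the rate of convergence. It also shows that $\vol\pi^{-1}(Z)>0$ for every Borel set $Z\subseteq\crit$ with $\area(Z)>0$, which is the claim about positivity.

3. Let $\Omega$ be the support of the density, and take $U$ from Theorem~\ref{thm:local}. By Lemma~\ref{lem:chart}, there is an open ball $U'$ around $x^*$, say of radius $2t_0$, whose runs stay in $U$. The set $\Omega_0=\{x\in\Omega:\norm{\pi(x)-x^*}\le t_0\}$ is compact by Lemma~\ref{lem:global}. It is covered by the open sets $T^{-k}(U')$. Hence $T^k(\Omega_0)\subseteq U$ for a single index $k$. The map $T^{-k}$ enlarges volumes by a factor of at most $(4/3)^{kn}$, so Theorem~\ref{thm:local} gives the bound for $t\le t_0$. For $t>t_0$, it suffices to enlarge $C$.
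\end{proof}

\begin{remark}
The condition $n\ge K$ cannot be dropped. For $n=1$ and two strongly convex objectives, $T$ is an increasing homeomorphism that fixes the interval $\crit$. Every run from outside then converges to an end point.
\end{remark}

\section{Examples of Biased Methods}\label{sec:examples}

We now show that the conclusion of Theorem~\ref{thm:main} fails for the established directions. All methods in this section stop at critical points. We call a run \emph{successful} if $\liminf_k\omega(\xk k)=0$, which is the weakest of the usual convergence guarantees.

\subsection{Steepest Descent}

For steepest descent, the bias is not a matter of special examples. A mild condition at a single boundary point suffices. Recall that an element $\xi$ of the convex hull of $g_1,\dots,g_K$ is the shortest one if and only if $\ip{g_\ell}\xi\ge\norm\xi^2$ for all $\ell$. The steepest descent direction is $-\xi$.

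\begin{theorem}\label{thm:sd}
Suppose Assumption~\ref{ass:smooth} holds. Let $x^*$ be a boundary point with $S=\{1,\dots,K-1\}$. Suppose that the smallest eigenvalue of $P_NA|_N$ is simple and that its eigenvector is not orthogonal to $\nabla f_K(x^*)$. Then steepest descent with any constant step-size $\gamma\in(0,1/L)$ is biased.
\end{theorem}

\begin{proof}
Let $e$ be the unit eigenvector with $\ip{\nabla f_K(x^*)}e>0$. Let $V_S$ be the steepest descent direction for the objectives in $S$. Near $x^*$, their gradients are affinely independent, and the shortest element of their affine hull has positive weights. Thus $V_S$ is $C^2$, and $\ip{\nabla f_\ell}{V_S}=-\norm{V_S}^2$ for $\ell\in S$. As in \eqref{eq:DV}, we get $DV_S(x^*)=-P_NA$.

Since $V_S$ vanishes on $M$, the step $\gamma V_S$ acts in the coordinates of Lemma~\ref{lem:chart} as follows when $x\to x^*$:
\[
V_S=-P_NAz+o(\norm z),\qquad z^+=(I-\gamma P_NA)z+o(\norm z),\qquad u^+=u+O(\norm z^2).
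\]
The linear part has eigenvalues in $(0,1)$, and $e$ is its dominant eigenvector. So, close to $x^*$, the iteration keeps $z$ in a narrow cone around $e$, contracts $z$ geometrically, and keeps $u$ small. In this cone,
\[
-\ip{\nabla f_K}{V_S}\ge c\norm z\ge\norm{V_S}^2,
\]
so $V_S$ is also the steepest descent direction for all $K$ objectives. Hence an open set of starting points converges to $M$, which has dimension $K-2$. Its points near $x^*$ are regular by continuity.
\end{proof}

\subsection{Uniform Descent and the Narrow Valley Problem}

Let $m(x)=\min_\ell\norm{\nabla f_\ell(x)}$. If $m(x)>0$, let $\bar\omega(x)$ be the value of $\omega$ for the normalized gradients. Then $m\bar\omega\le\omega\le m$.

\begin{definition}[Uniform Descent]\label{def:uniform}
Fix $n$ and $K$. A method has the \emph{uniform descent property} if there is $\kappa\in(0,1]$ such that, on all problems with $L=1$, its step $\xi$ at any iterate $x$ with $m(x)>0$ and $\bar\omega(x)\ge1/4$ satisfies
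\begin{equation}
\max_\ell\ip{\nabla f_\ell(x)}\xi\le-\kappa\,m(x)\norm\xi
\qquad\text{and}\qquad\norm\xi\le m(x)/\kappa.
\label{eq:uniform}
\end{equation}
\end{definition}

The method may use memory or randomness. The length condition is mild: a step that decreases all objectives with $L=1$ and the given gradients must have $\norm\xi\le2m(x)$. The angle condition holds in each of the following cases.
\begin{itemize}
\item \emph{The usual angle condition} $\max_\ell\ip{\nabla f_\ell}\xi\le-\kappa'\omega\norm\xi$ holds for some $\kappa'>0$. This includes the directions of \cite{lapucci}. It also includes steepest descent in any fixed norm, even with surrogate gradients whose errors are a small enough fraction of $\omega$.
\item \emph{The direction is scale-invariant}, in the sense that it is a common descent direction of unit length which depends continuously on the normalized gradients. The condition then follows from the compactness of the set of normalized matrices with $\omega\ge1/4$.
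\item \emph{The weights solve \eqref{wp} with $0\le p\le1$.} The case $p=1$ is steepest descent. For $p<1$ the optimal weights are positive, because the power mean is zero or has infinite slope where a weight vanishes. With $v=-F\tr w$, the KKT conditions give
\[
-\ip{\nabla f_\ell}v=\norm v^2\frac{w_\ell^{\,p-1}}{\sum_jw_j^{\,p}}\ge\frac{\norm v^2}{K\max_jw_j}\ge\frac{\omega\norm v}K .
\]
\end{itemize}

\begin{theorem}[Collapse to One Minimizer]\label{thm:valley}
Let a method have the uniform descent property, and let $\Omega\subset\R^n$ be bounded. There is a regular problem with strongly convex quadratic objectives and $L=1$ on which every successful run from $\Omega$ converges to the minimizer of $f_1$.
\end{theorem}

\begin{proof}
Write $x=(x_1,x')\in\R\times\R^{n-1}$, and let $e_1,\dots,e_n$ be the standard basis. With $a=\kappa^2/4$ and $\delta=\kappa^2/16$, define
\[
f_1(x)=\tfrac a2\bigl(\delta x_1^2+\norm{x'}^2\bigr),\qquad
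f_\ell(x)=\tfrac12\bigl\|x+e_1-\tfrac12e_\ell\bigr\|^2,\quad\ell=2,\dots,K.
\]
The gradients of $f_2,\dots,f_K$ are independent unless $x$ lies in the affine hull of their minimizers. In that case $x_1=-1$, and they span a subspace of $e_1^\perp$ of dimension $K-2$, which does not contain $\nabla f_1(x)$. So $\operatorname{rank}F\ge K-1$ everywhere, and the problem is regular.

Consider the cone $\mathcal C=\{x:\norm{x'}\le\kappa x_1/4\}$, and let $x\in\mathcal C\setminus\{0\}$. Then $m(x)=\norm{\nabla f_1(x)}>0$. The first entry of the normalized gradient is positive for $f_1$ and at least $2/3$ for the other objectives. A convex combination that puts total weight $\theta$ on the latter thus has norm at least $\max\{2\theta/3,1-2\theta\}\ge1/4$. Hence $x$ is not critical, and \eqref{eq:uniform} applies. We claim that $x+\xi\in\mathcal C$.

Suppose first that $\norm{x'}\ge2\delta x_1/\kappa$. Then $a\norm{x'}\le m(x)\le2a\norm{x'}$, and \eqref{eq:uniform} gives
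\[
\ip{x'}{\xi'}\le-\kappa\norm{x'}\norm\xi+\delta x_1\norm\xi\le-\tfrac\kappa2\norm{x'}\norm\xi,
\qquad\norm\xi\le\tfrac\kappa2\norm{x'}.
\]
Therefore $\norm{x'+\xi'}^2\le\norm{x'}^2-\frac\kappa2\norm{x'}\norm\xi$, and so
\[
\norm{x'+\xi'}\le\norm{x'}-\tfrac\kappa4\norm\xi\le\tfrac\kappa4(x_1+\xi_1).
\]
Now suppose that $\norm{x'}<2\delta x_1/\kappa$. Then $m(x)\le3a\delta x_1/\kappa$, so $\norm\xi\le\delta x_1$, and
\[
\norm{x'+\xi'}\le\frac{3\delta x_1}\kappa=\frac\kappa4\cdot\frac34x_1\le\frac\kappa4(x_1+\xi_1).
\]
This proves the claim. In addition,
\[
f_1(x+\xi)-f_1(x)\le-\kappa\,m(x)\norm\xi+\tfrac a2\norm\xi^2\le0 .
\]
A run from $\mathcal C$ thus stays in a compact subset of $\mathcal C$. If it is successful, it accumulates at $0$, the only critical point in $\mathcal C$. Since $f_1$ does not increase, the whole run converges to $0$. Finally, we translate the problem so that the cone contains $\Omega$.
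\end{proof}

Together with Theorem~\ref{thm:main}, this settles the question for the family \eqref{wp}.

\begin{corollary}[Sharp Threshold]\label{cor:threshold}
Let $p\in(-\infty,1]$ and $L=1$. The following are equivalent.
\begin{enumerate}
\item The direction from \eqref{wp} admits step lengths, bounded by a fixed multiple of $m(x)$, such that on every regular problem satisfying Assumption~\ref{ass:smooth} all runs are successful and the method is unbiased.
\item The exponent $p$ is negative.
\end{enumerate}
\end{corollary}

\subsection{Arbitrary Gradient Scalings}

Theorem~\ref{thm:valley} covers normalized gradients, but not stronger scalings such as $\nabla f_\ell/\norm{\nabla f_\ell}^2$. For $K\ge3$, these fail at boundary points where no gradient is small. Consider the iteration $x^+=x-\xi$, where $\xi$ is the shortest element of the convex hull of the scaled gradients $\sigma_\ell\nabla f_\ell(x)$. The step-size is absorbed into the factors $\sigma_\ell\in(0,1/L]$, which may change arbitrarily between iterations.

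\begin{theorem}\label{thm:scaling}
Let $K\ge3$, $f_\ell(x)=\frac12\norm{x-e_\ell}^2$ and $\bar x=(e_1+e_2)/2$. Suppose there is $R$ such that $\max_\ell\sigma_\ell\le R\min_\ell\sigma_\ell$ at all iterates with $\norm{x-\bar x}\le1/2$. Then there is a non-empty open set of starting points from which every successful run converges to a point on the edge between $e_1$ and $e_2$.
\end{theorem}

The problem is regular, and its Pareto Set is a simplex of dimension $K-1\ge2$, so the edge is a null set. No gradient vanishes on the ball in question. The bound $R$ therefore exists for every scaling that is a positive continuous function of non-zero gradients.

\begin{proof}
Let $e=(e_1-e_2)/\sqrt2$, and write $x=\bar x+ye+z$ with $z\perp e$. Then
\[
\nabla f_{1,2}(x)=(y\mp1/\sqrt2)\,e+z,\qquad\nabla f_j(x)=ye+z+(\bar x-e_j)\quad\text{for }j\ge3,
\]
and $\bar x-e_j\perp e$. Consider the points with
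\begin{equation}
|y|<\tfrac14,\qquad0<\norm z<\tfrac1{4R},\qquad\ip z{\bar x-e_j}>\tfrac12\norm z\quad\forall j\ge3.
\label{eq:wedge}
\end{equation}
They form an open subset of the ball. It is not empty, as $z$ may be a small positive multiple of $\bar x$.

Let $\xi$ be the shortest element of the segment between $\sigma_1\nabla f_1$ and $\sigma_2\nabla f_2$. It has the form $\xi=\theta(z+be)$ with $\theta$ between $\sigma_1$ and $\sigma_2$. From $\ip{\nabla f_{1,2}}\xi>0$ we get $|b|\le3\norm z^2$. For $j\ge3$, it follows that
\[
\sigma_j\ip{\nabla f_j}\xi=\sigma_j\theta\bigl(by+\norm z^2+\ip z{\bar x-e_j}\bigr)
\ge\frac{\theta^2\norm z}{2R}\ge2\theta^2\norm z^2\ge\norm\xi^2 .
\]
So $\xi$ is the shortest element of the whole convex hull, and the step gives
\[
z^+=(1-\theta)z,\qquad|y^+-y|\le3\norm z\,(\norm z-\norm{z^+}).
\]
If the run starts with $|y|<1/16$, the total change in $y$ is at most $3/16$. Thus \eqref{eq:wedge} persists unless the run stops on the edge. The iterates converge, and the limit of $z$ is a non-negative multiple of its initial value. If this limit is not zero, it has a positive inner product with every gradient at the limit point, and the run is not successful.
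\end{proof}

\section{Conclusion and Outlook}\label{sec:outlook}

We have shown that bias towards individual minima follows from the standard requirement that every objective decrease at a rate comparable to the criticality measure. Normalizing the gradients does not remove it, and neither does any locally bounded scaling when there are three or more objectives. Power mean weights with a negative exponent give up this requirement. They slow down the objectives whose own sub-problem is nearly solved, and they yield an unbiased method. With the harmonic mean, the step is Lipschitz continuous and the complexity remains $O(\varepsilon^{-2})$.

Several questions are left open.
\begin{itemize}
\item The constant in Theorem~\ref{thm:main} depends on the point. We have not shown that the density of the limit is bounded uniformly up to the boundary. For $n>K$, small balls around boundary points in fact receive less than their uniform share.
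\item For non-convex problems, the theorem makes no claim about runs that approach critical points which are not regular.
\item It would be useful to employ the step as the tangential step of a filter method such as \cite{bp}. This requires a treatment of active constraints and of surrogate gradients.
\item We have not carried out numerical experiments, and the best practical choice of $s$ is unknown.
\end{itemize}

\section*{Appendix}

\subsection*{Sensitivity of the Weights}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $\hat w=\norm v^{-2/(2+s)}w$ and $\hat v=-G\tr\hat w$. By \eqref{eq:kkt},
\begin{equation}
GG\tr\hat w=\hat w^{-1-s}.\label{eq:hat}
\end{equation}
Thus $\hat w$ is the unique stationary point of $\frac12\norm{G\tr\hat w}^2+\frac1s\sum_\ell\hat w_\ell^{-s}$ on the positive orthant. This function has a positive definite Hessian, so $\hat w$ depends smoothly on $G$. The same then holds for
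\begin{equation}
\mu=\frac{\hat w}{\sum_\ell\hat w_\ell},\qquad
W=\Bigl(\sum_\ell\mu_\ell^{-s}\Bigr)^{1/s},\qquad
d=\frac{\hat v}{\norm{\hat v}},\qquad
V=\Bigl(\sum_\ell\hat w_\ell\Bigr)^{-1-s}\frac{\hat v}{\norm{\hat v}^2}.
\label{eq:recover}
\end{equation}
The last formula follows by comparing \eqref{eq:hat} with \eqref{eq:identities}.

Define
\[
a_\ell=\frac{\dot{\hat w}_\ell}{\hat w_\ell},\qquad
b=\frac{\dot{\hat v}}{\norm{\hat v}},\qquad
\delta_\ell=-\ip{g_\ell}d=\norm V\mu_\ell^{-1-s},\qquad
\theta_\ell=w_\ell^{-s}.
\]
Then $\sum_\ell\theta_\ell=1$, and $\hat w_\ell/\norm{\hat v}=w_\ell/\norm v=\theta_\ell/\delta_\ell$. We differentiate $\hat v=-\sum_\ell\hat w_\ell g_\ell$ and $-\ip{g_\ell}{\hat v}=\hat w_\ell^{-1-s}$, and divide by $\norm{\hat v}$:
\[
b=-\sum_\ell\frac{\theta_\ell}{\delta_\ell}(a_\ell g_\ell+\dot g_\ell),\qquad
\ip{g_\ell}b=(1+s)a_\ell\delta_\ell-\ip{\dot g_\ell}d .
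\]
We take the inner product of the first equation with $b$ and insert the second:
\[
\norm b^2+(1+s)\sum_\ell\theta_\ell a_\ell^2
=\sum_\ell\frac{\theta_\ell}{\delta_\ell}\ip{\dot g_\ell}{a_\ell d-b}
\le\sum_\ell\frac{\theta_\ell}{\delta_\ell}\bigl(|a_\ell|+\norm b\bigr).
\]
Let $X^2=\norm b^2+\sum_\ell\theta_\ell a_\ell^2$. By the Cauchy--Schwarz inequality, the right-hand side is at most $\sqrt2\,X\,(\sum_\ell\theta_\ell/\delta_\ell^2)^{1/2}$. Hence
\[
X^2\le2\sum_\ell\frac{\theta_\ell}{\delta_\ell^2}
=\frac{2W^{-s}}{\norm V^2}\sum_\ell\mu_\ell^{2+s}\le\frac{2W^{-s}}{\norm V^2}.
\]
Since $\theta_\ell\ge W^{-s}$, we conclude that
\[
\norm V\norm b\le\sqrt2\,W^{-s/2}\qquad\text{and}\qquad\norm V\,|a_\ell|\le\sqrt2 .
\]
With $\bar a=\sum_\ell\mu_\ell a_\ell$, differentiating \eqref{eq:recover} gives
\[
\dot d=b-\ip bd d,\qquad
\frac{\dot W}W=-\sum_\ell\theta_\ell(a_\ell-\bar a),\qquad
\dot V=\norm V\bigl(b-2\ip bd d-(1+s)\bar a\,d\bigr).
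\]
As $\norm{b-2\ip bd d}=\norm b$ and $W\ge1$, the bounds \eqref{eq:sens} follow.

Under Assumption~\ref{ass:smooth}, we thus have $\norm{DV}\le\sqrt2(2+s)L$ on the open set $\R^n\setminus\crit$. Because $\norm V\le\omega$, the map $V$ is continuous on $\R^n$ and vanishes on $\crit$. If a segment avoids $\crit$, we integrate the derivative along it. Otherwise, we integrate from each end point to the nearest point of $\crit$ on the segment. In both cases we obtain the Lipschitz bound.
\end{proof}

\end{document}
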